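\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\Vbar{\overline{V}}
\def\smax{s_{\max}}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\fr}[1]{\left\{#1\right\}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Additive Integrality Gap of the Replenishment Storage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Replenishment Storage problem (RSP) is to choose integer reorder times for items with given reorder sizes and cycle lengths so as to minimize the peak of the total inventory. The linear relaxation of Hochbaum and Rao's integer program for the RSP bounds the peak from below by the average inventory. We ask how far above this bound the optimal peak can be, in units of the largest reorder size. For any number of items with individual cycle lengths at most $c$, we show that the worst-case gap is
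\[
\Theta\Big(\frac{c}{\log c}\cdot\log\log\log c\cdot\log\log\log\log c\cdots\Big),
\]
where the product runs over the iterated logarithms, from the third on, that exceed $1$. A randomized polynomial time algorithm meets this bound in expectation, and the instance with one unit-size item of each cycle length $1,\ldots,c$ shows that it is tight. For joint cycle length $k$, the worst-case gap is the square root of the number $d(k)$ of divisors of $k$, up to a factor of $d(k)^{o(1)}\sqrt{\log k}$.
\end{abstract}

\section{Introduction}

In the Replenishment Storage problem (RSP), $n$ items share one storage facility. Item $i$ is reordered every $k_i$ time units in a quantity that occupies $s_i$ units of space, and this quantity is used up at a constant rate by the time of the next order. The positive integers $k_i$ and $s_i$ are given. A schedule selects an integer time for the first order of each item, and its cost is the highest total inventory level that ever occurs. The levels repeat with period $k=\lcm(k_1,\ldots,k_n)$, the {\em joint cycle length}. An instance is {\em single-cycle} when the $k_i$ are all equal, and {\em multi-cycle} otherwise.

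Hochbaum and Rao \cite{HR19,HR20} base their exact algorithm and their approximation schemes on an integer program for the RSP. Its linear relaxation can order every item a little at every time, which keeps the inventory constant at its average level
\[
\Vbar=\sum_{i=1}^n \frac12\Big(1+\frac1{k_i}\Big)s_i .
\]
The optimal peak $V^*$ lies between $\Vbar$ and $2\Vbar$. The difference $V^*-\Vbar$ is the space that must be provided because orders arrive whole. How large can it be?

We measure this difference in units of $\smax=\max_i s_i$, and call $(V^*-\Vbar)/\smax$ the {\em gap} of the instance. Let $\Gamma(c)$ be the supremum of the gap over all instances with $k_i\le c$ for all $i$. Let $\gamma(k)$ be the supremum over all instances in which every $k_i$ divides $k$. Neither definition restricts the number of items or their sizes. Here we determine $\Gamma(c)$ up to a constant factor, and we give close bounds on $\gamma(k)$.

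\subsection{Related Literature}

The RSP is NP-hard already for a single cycle of length $2$ \cite{Hall}, and it is strongly NP-hard when $k$ is part of the input \cite{HR19}. For constant $k$, Hochbaum and Rao gave a fully polynomial time approximation scheme, first for the single-cycle RSP \cite{HR19} and then for the multi-cycle RSP \cite{HR20}. Alon and Segev \cite{AS}, who call the problem inventory staggering, gave approximation schemes for a polynomially bounded joint cycle, for constantly many distinct cycle lengths, and for nested and pairwise coprime cycle lengths. When the individual cycle lengths are only known to be at most $c$, the joint cycle length can be exponential in $c$.

To our knowledge the order of the multi-cycle gap has not been studied, but some bounds follow from known results. The gap of a single-cycle instance is less than $1$; see Wu et al.\ \cite[Section 9]{Wu} for a more general statement. Treating each cycle length separately gives $\Gamma(c)\le c$ and $\gamma(k)\le d(k)$, where $d(k)$ is the number of divisors of $k$. Croot and Huang \cite{CH} analyzed random order times by concentration inequalities. That approach bounds the gap by $O(\sqrt{n\log k})$, which grows with the number of items. In the other direction, items with pairwise coprime cycle lengths are at some time all reordered together, by the Chinese remainder theorem. Using the primes up to $c$ gives $\Gamma(c)=\Omega(c/\log c)$.

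The product of iterated logarithms in our answer comes from a different subject. Bleicher and Erd\H{o}s \cite{BE} met it when counting the distinct subsums of $1+\frac12+\cdots+\frac1c$, and Bettin, Greni\'e, Molteni and Sanna \cite{BGMS} extended their lower bound to the full product. We take from these papers the idea of recursing on a very large prime factor. Our Lemma~\ref{lem:recursion} is a two-sided version of the recursion solved in \cite{BGMS}, and the sets in Section~\ref{sec:immune} are variants of theirs. Our algorithm uses two familiar devices: round-robin trees from periodic scheduling \cite{BNP}, and the grouping of sorted sizes from bin packing \cite{VL}.

\subsection{Contributions}

All logarithms are natural, and $\log_j$ denotes the $j$-th iterate of the logarithm. For large $c$ let
\[
\Lambda(c)=\frac{c}{\log c}\ \log_3 c\ \log_4 c\cdots\log_r c ,
\]
where $\log_r c$ is the last iterate that exceeds $1$. Our main result is
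\[
\Gamma(c)=\Theta(\Lambda(c)).
\]
So neither of the two bounds above is of the right order.

The upper bound is algorithmic. For every instance with $k_i\le c$, we find in randomized polynomial time a schedule with expected peak at most $\Vbar+O(\Lambda(c))\,\smax$ (Theorem~\ref{thm:upper}). The running time is polynomial in the input size, however large the joint cycle is. The algorithm has to coordinate different cycle lengths. If the items of each cycle length are scheduled optimally on their own, the peak can exceed $\Vbar$ by $\Omega(c\log\log c/\log c)\,\smax$, even under the best relative shifts (Theorem~\ref{thm:separate}).

The lower bound holds for the instance with one unit-size item of each cycle length $1,\ldots,c$. Its optimal peak is $c/2+\Theta(\Lambda(c))$ (Theorem~\ref{thm:all}). Moreover $\Lambda(c)$ is a threshold for the quality of the relaxation as $c\to\infty$. Among instances with $k_i\le c$ and $\sum_i s_i\ge N\smax$, the worst ratio $V^*/\Vbar$ tends to $2$ if $N/\Lambda(c)\to0$, and to $1$ if $N/\Lambda(c)\to\infty$ (Corollary~\ref{cor:threshold}).

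In terms of the joint cycle length, the same algorithm reduces the bound $d(k)$ to $\sqrt{d(k)\log k/2}$. We prove a lower bound, for every $k\ge 2$, which shows that the exponent $1/2$ of $d(k)$ is best possible (Theorem~\ref{thm:joint}). Table~\ref{table:gap} summarizes the bounds.

\begin{table}[h]
\centering\small
\caption{The worst-case gap of the RSP; $\omega(k)$ is the number of distinct primes dividing $k$.}
\label{table:gap}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Instances & from earlier results & here\\
\hline
single-cycle & $\Theta(1)$ & --\\
\hline
all $k_i\le c$ & $\Omega(c/\log c)$, \ $O(c)$ & $\Theta(\Lambda(c))$\\
\hline
all $k_i$ divide $k$ & $\Omega(\omega(k))$, \ $O(d(k))$ & $d(k)^{1/2-o(1)}/\sqrt{\log k}\le\gamma(k)\le\sqrt{d(k)\log k/2}$\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Overview}

Section~\ref{sec:prelim} sets up the notation, evaluates the relaxation, and solves the recursion that produces $\Lambda$. Section~\ref{sec:upper} presents the algorithm and its analysis. Section~\ref{sec:lower} contains the lower bounds in terms of $c$, and Section~\ref{sec:joint} treats the joint cycle length.

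\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{HR20}. A {\em valid assignment} is a binary matrix $\x$, with $x_{ij}=1$ when item $i$ is ordered at time $j$, that orders item $i$ once every $k_i$ time units. Equivalently, it gives each item an integer {\em order time} $\tau_i$ and orders the item at all $t\equiv\tau_i \pmod{k_i}$. We write $\fr{u}$ for the fractional part of a real number $u$. At time $t$, item $i$ holds
\begin{equation}\label{eq:level}
s_i\Big(1-\fr{\frac{t-\tau_i}{k_i}}\Big).
\end{equation}
We also use the following notation.

\smallskip
\noindent $V_t(\x)$: the total inventory level at time $t$.\\
$V(\x)=\max_{t\in\Z}V_t(\x)$: the peak of $\x$. Its minimum over valid assignments is $V^*$.\\
$D=\sum_i s_i/k_i$: the total demand in one time unit.\\
$Q_j(\x)=\sum_i s_ix_{ij}$: the amount ordered at time $j$.\\
$\psi_m(u)=\frac{m-1}{2m}-\fr{\frac um}$, for $u\in\Z$: the centered level of a unit-size item with cycle length $m$.
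\smallskip

The function $\psi_m$ has period $m$ and mean zero, $|\psi_m|\le\frac12$, and $\psi_1=0$. For integer $t$ and $u$,
\begin{equation}\label{eq:psi}
V_t(\x)-\Vbar=\sum_{i=1}^n s_i\psi_{k_i}(t-\tau_i),
\qquad
\psi_m(u)-\psi_m(u-1)=\mathbf 1[m\mid u]-\frac1m .
\end{equation}
In particular, $\Vbar$ is the mean of $V_t(\x)$ over a joint cycle for every valid $\x$.

\subsection{The integer program and its relaxation}

The formulation of Hochbaum and Rao \cite{HR19,HR20} is
\[
\begin{array}{lll}
\mbox{(RSP)}\quad\max & z(\x)=\sum_{j=1}^k(k-j+1)Q_j(\x)\\[2pt]
\mbox{subject to} & \sum_{j=1}^{\ell}Q_j(\x)\le\ell D & \ell=1,\ldots,k\\[2pt]
& \sum_{j=1}^{k_i}x_{ij}=1 & i=1,\ldots,n\\[2pt]
& x_{ij}=x_{i,j-k_i} & i=1,\ldots,n,\ \ j=k_i+1,\ldots,k\\[2pt]
& x_{ij}\in\{0,1\}.
\end{array}
\]
They show that $V^*=(C-z^*)/k$, where $z^*$ is the optimal value of (RSP) and $C=k\Vbar+\frac12k(k+1)D$.

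\begin{lemma}\label{lem:LP}
If $z_{\rm LP}$ is the optimal value of the linear relaxation of {\rm(RSP)}, then $(C-z_{\rm LP})/k=\Vbar$.
\end{lemma}

\begin{proof}
The objective is the sum of the left-hand sides of the first $k$ constraints, so $z_{\rm LP}\le\frac12k(k+1)D$. The fractional solution $x_{ij}=1/k_i$ has $Q_j=D$ for all $j$ and attains this value.
\end{proof}

Thus $V^*-\Vbar$ is the additive integrality gap of (RSP), expressed in units of storage.

\subsection{The function $\Lambda$ and a recursion over primes}

Let $\Pi(v)=1$ for $v\le e$, and $\Pi(v)=\Pi(\log v)\log v$ for $v>e$. This is the product of the iterated logarithms of $v$ that exceed $1$. Define
\[
\Lambda(y)=e\quad(1\le y\le e),\qquad \Lambda(y)=\frac{y}{\log y}\,\Pi(\log_2y)\quad(y>e).
\]
Both functions are continuous and nondecreasing. If the iterates of $v>e$ that exceed $1$ are $\log_1v,\ldots,\log_rv$, then all but the last exceed $e$. Hence, away from the breakpoints,
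\begin{equation}\label{eq:Pi}
0\le\frac{v\,\Pi'(v)}{\Pi(v)}=\sum_{j=1}^r\frac1{\log_1v\cdots\log_jv}\le\frac3{\log v}.
\end{equation}
It follows that $\Pi(2v)\le8\Pi(v)$ and $\Pi(v)\le v^3$ for $v\ge1$. For large $y$ we have
\begin{equation}\label{eq:Lambda}
\Lambda(y)=\frac{y}{\log y}\,w\,\Pi(w),\qquad w=\log_3y,
\end{equation}
and so $\Lambda(y)=o(y\log_2y/\log y)$.

For fixed $\alpha>0$, let $P_\alpha(y)$ be the set of primes $p$ with $y/(\log y)^\alpha<p\le y$. When $y$ is large this set is nonempty and its members exceed $\sqrt y$. An integer $j\le y$ is then divisible by at most one of them, and only to the first power.

\begin{lemma}\label{lem:sum}
For fixed $\alpha>0$ and $y\to\infty$,
\[
\sum_{p\in P_\alpha(y)}\Lambda(y/p)=\Big(1+O\Big(\frac1{\log_4y}\Big)\Big)\Lambda(y).
\]
\end{lemma}

\begin{proof}
Let $Y=(\log y)^\alpha$ and $w=\log_3y$. On $[y/Y,y]$ the function $u\mapsto\Lambda(y/u)$ is monotone and at most $\Lambda(Y)=(\log y)^{O(1)}$. The prime number theorem gives $\pi(u)=\mathrm{li}(u)+O(u/(\log u)^A)$ for every fixed $A$. By partial summation, the sum equals
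\[
\int_{y/Y}^y\frac{\Lambda(y/u)}{\log u}\,du+O\Big(\frac y{\log y}\Big).
\]
In this range $\log u=(1+O(\log_2y/\log y))\log y$. Substituting $\zeta=y/u$, and then $v=\log_2\zeta$, gives
\[
\int_{y/Y}^y\Lambda(y/u)\,du=y\int_1^Y\frac{\Lambda(\zeta)}{\zeta^2}\,d\zeta
=y\Big(e-1+\int_0^{w+\log\alpha}\Pi(v)\,dv\Big).
\]
Replacing the upper limit by $w$ changes the last integral by $O(\Pi(w))$. By \eqref{eq:Pi},
\[
0\le w\Pi(w)-\int_0^w\Pi(v)\,dv=\int_e^wv\,\Pi'(v)\,dv\le3\Pi(w)\int_e^w\frac{dv}{\log v}=O\Big(\frac{w\Pi(w)}{\log w}\Big).
\]
The lemma follows from \eqref{eq:Lambda}, since $\log w=\log_4y$.
\end{proof}

The recursion below has unbounded depth, so a constant factor cannot be lost at each level. The error in Lemma~\ref{lem:sum} is small enough to avoid this.

\begin{lemma}\label{lem:recursion}
Let $\alpha>0$ be fixed and let $F:[1,\infty)\to[0,\infty)$.
\begin{enumerate}
\item[(i)] If $F$ is bounded on bounded intervals and $F(y)\le\sum_{p\in P_\alpha(y)}F(y/p)+O(y/\log y)$ for all large $y$, then $F=O(\Lambda)$.
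\item[(ii)] If $\inf F>0$ and $F(y)\ge(1-1/\log y)\sum_{p\in P_\alpha(y)}F(y/p)$ for all large $y$, then $F=\Omega(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y_0$ large and let $y_{r+1}=\exp(y_r^{1/\alpha})$. Then $y_{r+1}\ge\max(2y_r,y_r^\alpha)$, so $y_{r+2}\ge\exp(y_r)$ and $\log_4y_{r+8}\ge y_r\ge2^r$. Therefore $\sum_r1/\log_4y_r$ converges. If $y_r<y\le y_{r+1}$ and $p\in P_\alpha(y)$, then $1\le y/p\le y_r$.

For (i), let $\mu_r$ be the larger of $1$ and the supremum of $F/\Lambda$ on $[1,y_r]$. By \eqref{eq:Lambda} we have $y/\log y\le\Lambda(y)/\log_4y$ for large $y$. So Lemma~\ref{lem:sum} gives $\mu_{r+1}\le(1+K/\log_4y_r)\mu_r$ for a constant $K$, and the $\mu_r$ are bounded.

For (ii), let $\mu_r$ be the infimum of $F/\Lambda$ on $[1,y_r]$, so that $\mu_0>0$. Lemma~\ref{lem:sum} gives $\mu_{r+1}\ge(1-K/\log_4y_r)\mu_r$, with $K$ independent of $y_0$. For large $y_0$ all these factors are at least $\frac12$, and their product is positive.
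\end{proof}

\section{An algorithm with additive error $O(\Lambda(c))\,\smax$}\label{sec:upper}

In this section we scale the sizes so that they are real numbers in $[0,1]$.

If $q$ items of equal size and cycle length $m$ are ordered at evenly spaced times, they act like one item of cycle length $m/q$. The algorithm applies this repeatedly until only cycle length $1$ remains. Unequal sizes leave an error term at each step. These terms are small, they can be given random shifts, and they change value only on a coarse grid of times. The last property makes the final bound independent of $n$.

\subsection{Bundles}

\begin{lemma}\label{lem:bundle}
Let $m=qm'$, and let $q$ sizes be given, with mean $b$ and with difference $\delta$ between the largest and the smallest. They can be numbered $b_0,\ldots,b_{q-1}$, in polynomial time, so that the function
\[
g(u)=\sum_{h=0}^{q-1}b_h\psi_m(u-hm')-b\,\psi_{m'}(u)
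\]
has the following properties.
\begin{enumerate}
\item[(a)] $g(u)=g(u-1)$ unless $m'$ divides $u$.
\item[(b)] $\sum_{\rho=0}^{q-1}g(u-\rho m')=0$ for every $u$.
\item[(c)] The values of $g$ lie in an interval of length $\delta$, and $|g|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_hb_h/m=b/m'$. So by \eqref{eq:psi}, the difference $g(u)-g(u-1)$ is $b_h-b$ if $u\equiv hm'\pmod m$, and it is $0$ if $m'\nmid u$. This proves (a). Thus a period of $g$ consists of $q$ blocks of length $m'$, on each of which $g$ is constant. The sum in (b) takes one value from each block, and it vanishes because $g$ has mean zero.

Up to an additive constant, the values of $g$ are the partial sums of the deviations $b_h-b$. Number the sizes one at a time. If the current partial sum is at most $0$, take an unused size that is at least $b$. Otherwise take one that is less than $b$. Such a size exists because the deviations add up to zero. Every partial sum stays in $[\min_hb_h-b,\ \max_hb_h-b]$, an interval of length $\delta$. As $g$ has mean zero, $|g|\le\delta$.
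\end{proof}

\subsection{The bundling algorithm}

\noindent{\bf Phase 1.} Process the cycle lengths $m\ge2$ in decreasing order, skipping those that have no items. Let $q$ be the {\em smallest} prime factor of $m$.
\begin{enumerate}
\item Sort the items of cycle length $m$, including those created earlier, by nonincreasing size. Append fewer than $q$ dummy items of size $0$ to make their number a multiple of $q$.
\item Cut the list into {\em bundles} of $q$ consecutive items. Number the members of each bundle as in Lemma~\ref{lem:bundle}.
\item For each bundle create a new item, its {\em parent}. The parent has cycle length $m/q$, and its size is the mean size of the members.
\end{enumerate}

\noindent{\bf Phase 2.} Give every item of cycle length $1$ the order time $0$. Process the bundles in increasing order of cycle length. Let $B$ be a bundle of $q$ items with cycle length $m$. Its parent already has an order time $\tau_B$. Draw a {\em rotation} $\rho_B$ uniformly from $\{0,\ldots,q-1\}$, independently of all earlier draws. Give member $h$ of $B$ the order time $\tau_B+(\rho_B+h)m/q$, reduced modulo $m$.

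\medskip
The order times of the original items form the output $\x$, which is a valid assignment. Let $g_B$ and $\delta_B$ be the function and the difference that Lemma~\ref{lem:bundle} associates with $B$. Put
\[
R_B(t)=g_B(t-\tau_B-\rho_Bm/q),\qquad G_m(t)=\sum_{B\text{ of cycle length }m}R_B(t).
\]

\begin{lemma}\label{lem:decomp}
We have $V_t(\x)-\Vbar=\sum_{m\ge2}G_m(t)$. For each $m$, the differences $\delta_B$ of the bundles of cycle length $m$ add up to at most $1$. In particular $|G_m|\le1$.
\end{lemma}

\begin{proof}
By definition, $R_B(t)$ is the total centered level of the members of $B$ minus the centered level of its parent. Sum over all bundles. A parent of cycle length at least $2$ is a member of exactly one bundle, so its two terms cancel. Dummy items and items of cycle length $1$ have centered level $0$. What remains is the sum in \eqref{eq:psi}.

All sizes created lie in $[0,1]$. The bundles of cycle length $m$ are consecutive pieces of a sorted list, so their differences add up to at most $1$.
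\end{proof}

\begin{lemma}\label{lem:max}
Let $a\ge1$, and condition on the rotations of all bundles of cycle length at most $a$. Let $\mathcal M$ be a finite set of cycle lengths greater than $a$, and let $T$ be a nonempty finite set of integer times, which may depend on these rotations. Then
\[
\E\max_{t\in T}\sum_{m\in\mathcal M}G_m(t)\le\sqrt{\tfrac12|\mathcal M|\log|T|}.
\]
\end{lemma}

\begin{proof}
Fix $t\in T$, and reveal the remaining rotations in the order of Phase 2. Just before $\rho_B$ is drawn, $\tau_B$ is known. By Lemma~\ref{lem:bundle}(b) and (c), $R_B(t)$ then has conditional mean zero and lies in an interval of length $\delta_B$. Hoeffding's lemma \cite{Hoeffding} bounds the conditional expectation of $e^{\lambda R_B(t)}$ by $e^{\lambda^2\delta_B^2/8}$. By Lemma~\ref{lem:decomp}, the $\delta_B^2$ add up to at most $1$ for each cycle length. Hence, for $\lambda>0$,
\begin{equation}\label{eq:mgf}
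\E\exp\Big(\lambda\sum_{m\in\mathcal M}G_m(t)\Big)\le e^{\lambda^2|\mathcal M|/8}.
\end{equation}
Summing over $t\in T$ and using Jensen's inequality bounds the expected maximum by $(\log|T|)/\lambda+\lambda|\mathcal M|/8$. Now minimize over $\lambda$.
\end{proof}

\subsection{The error bound}

Call a pair $(a,y)$ {\em admissible} if $a$ is a positive integer, $y\ge1$ is real, and every prime factor of $a$ exceeds $y$. For such a pair let
\[
X(a,y)=\max_{t\in\Z}\sum_{2\le j\le y}G_{aj}(t).
\]
Each $G_m$ has mean zero over its period, so $0\le X(a,y)\le y$. If all $k_i\le c$, then $V(\x)-\Vbar=X(1,c)$.

We first bound the terms in which $j$ has no very large prime factor. The number $a$ may be enormous compared with $y$, and the bound must not depend on it.

\begin{lemma}\label{lem:smooth}
Let $(a,y)$ be admissible with $y$ large. Let $\mathcal S$ be the set of integers in $[2,y]$ with no prime factor in $P_3(y)$, and let $Z(t)=\sum_{j\in\mathcal S}G_{aj}(t)$. Then $\E\max_tZ(t)=O(y/\log y)$, with an absolute implied constant.
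\end{lemma}

\begin{proof}
Let $L$ be the least common multiple of $\mathcal S$. It is a product of at most $y/(\log y)^3$ prime powers, each at most $y$. So $\log L\le y/(\log y)^2$. The function $Z$ has period $aL$.

Let $B$ be a bundle of cycle length $aj$ with $j\in\mathcal S$. By admissibility, the smallest prime factor $q$ of $aj$ divides $j$. The parent of $B$ therefore has cycle length $aj'$, where $j'=j/q$ is $1$ or belongs to $\mathcal S$. Passing repeatedly to parents, we reach an item of cycle length $a$. A member and its parent have order times that are congruent modulo the parent's cycle length, which along this chain is a multiple of $a$. Hence
\[
r_B=\tau_B\bmod a\ \in\{0,\ldots,a-1\}
\]
is determined by the rotations of the bundles of cycle length at most $a$. Condition on these rotations.

For $0\le r<a$, let $W(r)$ be the sum of $\delta_B$ over the bundles $B$ as above with $r_B\le r$. This function is nondecreasing, and $0\le W(r)\le|\mathcal S|\le y-1$. By Lemma~\ref{lem:bundle}, $R_B(t)$ differs from $R_B(t-1)$ only if $t\equiv r_B\pmod a$, and then by at most $\delta_B$. Therefore
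\[
|Z(au+r)-Z(au+r')|\le W(r)-W(r')\qquad(u\in\Z,\ 0\le r'\le r<a).
\]
Choose one representative $r$ for each value taken by $\lfloor W(r)\rfloor$. Let $T$ consist of the times $au+r$ with $0\le u<L$ and $r$ a representative. Then $|T|\le yL$, the set $T$ is determined by the conditioning, and $\max_tZ(t)\le1+\max_{t\in T}Z(t)$. By Lemma~\ref{lem:max},
\[
\E\max_tZ(t)\le1+\sqrt{\frac y2\Big(\log y+\frac y{(\log y)^2}\Big)}=O\Big(\frac y{\log y}\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is a randomized polynomial time algorithm that, for every instance of the RSP with all $k_i\le c$, returns a valid assignment $\x$ with
\[
\E\,V(\x)\le\Vbar+O(\Lambda(c))\,\smax .
\]
In particular, $\Gamma(c)=O(\Lambda(c))$, and $\E\,V(\x)/V^*\le1+O\big(\Lambda(c)\,\smax/\sum_is_i\big)$.
\end{theorem}

\begin{proof}
Let $F(y)$ be the supremum of $\E X(a,y)$ over all instances with sizes in $[0,1]$ and all $a$ such that $(a,y)$ is admissible. Then $0\le F(y)\le y$.

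Let $(a,y)$ be admissible with $y$ large. An integer in $[2,y]$ either belongs to $\mathcal S$, or has a unique representation $pj$ with $p\in P_3(y)$ and $1\le j\le y/p$. Since $p>y/p$, the pair $(ap,y/p)$ is admissible. Bounding the term with $j=1$ by $G_{ap}\le1$, we obtain
\begin{equation}\label{eq:split}
X(a,y)\le\max_tZ(t)+\sum_{p\in P_3(y)}\big(1+X(ap,y/p)\big).
\end{equation}
There are $O(y/\log y)$ primes up to $y$. So Lemma~\ref{lem:smooth} gives
\[
F(y)\le\sum_{p\in P_3(y)}F(y/p)+O(y/\log y).
\]
By Lemma~\ref{lem:recursion}(i), $F=O(\Lambda)$. Hence the bundling algorithm satisfies $\E\,V(\x)-\Vbar\le F(c)=O(\Lambda(c))$. The bound on the ratio follows from $V^*\ge\Vbar\ge\frac12\sum_is_i$.

For the running time we may take $c=\max_ik_i$. If $n\le\sqrt c$, return any valid assignment; by \eqref{eq:psi} its peak exceeds $\Vbar$ by at most $\frac12\sqrt c=O(\Lambda(c))$. Otherwise $c<n^2$, and we run the bundling algorithm. Each original item has $O(\log c)$ ancestors, and each parent is an ancestor of some original item. So there are $O(n\log c)$ parents, and there are at most $c^2$ dummy items. A parent of cycle length $m'$ has size $m'\sum_is_i/k_i$, summed over the original items below it, and this number has polynomial encoding length. Both phases therefore take polynomial time.
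\end{proof}

The peak is a maximum over as many as $k$ times, so we cannot simply repeat the algorithm and compare the outputs. This is not needed: for large $c$, the bound holds with probability at least $1-2\exp(-c/(\log c)^8)$. To see this, take $(a,y)=(1,c)$ in \eqref{eq:split}. The variable $X(p,c/p)$ depends only on the rotations of bundles whose cycle lengths are multiples of $p$. These variables are therefore independent, and they lie in $[0,(\log c)^3]$. By Hoeffding's inequality their sum exceeds its mean by $c/\log c$ with probability at most $\exp(-2c/(\log c)^8)$. By \eqref{eq:mgf} and a union bound over $L$ times, $\max_tZ(t)$ exceeds $c/\log c$ with probability at most $\exp(-c/(\log c)^2)$.

\section{Lower bounds in terms of the longest cycle}\label{sec:lower}

Items with cycle lengths $p,2p,3p,\ldots$ become items with cycle lengths $1,2,3,\ldots$ when time is divided by $p$, but their order times are then no longer integers. We therefore allow real order times and real $t$ in \eqref{eq:level} during the induction. If the order times are integers, no item holds less at time $\lfloor t\rfloor$ than at time $t$. So a lower bound on the peak over real times is also a lower bound for the RSP.

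\subsection{Aligning the multiples of different primes}

Let $L(y)$ be the least common multiple of the positive integers up to $\sqrt{\log y}$. Then $L(y)\le\lfloor\sqrt{\log y}\rfloor!=y^{o(1)}$. For large $y$, it has no prime factor in $P_{1/2}(y)$.

\begin{lemma}\label{lem:align}
Let $y$ be large, and let $M$ be a positive multiple of $L(y)$ with no prime factor in $P_{1/2}(y)$. For any real numbers $r$ and $u_p$, $p\in P_{1/2}(y)$, there is a time $t\in r+M\Z$ such that
\[
\fr{\frac{t-\tau}{pj}}\le\fr{\frac{u_p-\tau/p}{j}}+y^{-1/2}
\]
for all $p\in P_{1/2}(y)$, all positive integers $j\le y/p$, and all real $\tau$.
\end{lemma}

\begin{proof}
Write $L=L(y)$ and $t=r+Mh$. The integer $M/L$ is coprime to $p$. So as $h$ runs over the residues modulo $p$, the number $t/p$ runs modulo $L$ over $p$ equally spaced points. Their spacing is $L/p\le y^{-1/2}$. Hence some residue of $h$ modulo $p$ gives $t/p\in u_p+\xi_p+L\Z$ with $0\le\xi_p\le y^{-1/2}$. By the Chinese remainder theorem, one $h$ serves all the primes.

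Since $j\le y/p<\sqrt{\log y}$, the number $j$ divides $L$. Thus $(t-\tau)/(pj)$ is congruent modulo $1$ to $(u_p-\tau/p)/j+\xi_p/j$. Adding $\xi_p/j\ge0$ raises a fractional part by at most $\xi_p/j$.
\end{proof}

\subsection{Items that cannot be staggered}\label{sec:immune}

\begin{lemma}\label{lem:immune}
Fix $\eps\in(0,1)$. For all large $c$ there is a set $A(c)$ of $\Omega_\eps(\Lambda(c))$ integers in $(c/\sqrt{\log c},\,c]$ with the following property. If there is one item of each cycle length in $A(c)$, then under every valid assignment there is a time at which every item holds at least $1-\eps$ times its reorder size.
\end{lemma}

\begin{proof}
Choose $y_0\ge4/\eps^2$ so large that, for all $y\ge y_0$, Lemma~\ref{lem:align} applies and $P_{1/2}(y)$ is a nonempty set of primes greater than $\sqrt y\ge4$. Let $A(y)=\{1\}$ for $1\le y<y_0$, and
\[
A(y)=\{pj:\ p\in P_{1/2}(y),\ j\in A(y/p)\}\qquad(y\ge y_0).
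\]
By induction $A(y)$ is a nonempty subset of $[1,y]$. The products $pj$ are distinct, so $|A(y)|=\sum_p|A(y/p)|$ for $y\ge y_0$. Lemma~\ref{lem:recursion}(ii) gives $|A(y)|=\Omega_\eps(\Lambda(y))$.

Let $\beta(y)=0$ for $y<y_0$, and $\beta(y)=2y_0^{-1/2}-y^{-1/2}$ for $y\ge y_0$. Then $\beta\le\eps$. For $y\ge y_0$ and $p\in P_{1/2}(y)$,
\begin{equation}\label{eq:beta}
\beta(y/p)+y^{-1/2}\le\beta(y).
\end{equation}
This follows from $y\ge y_0$ when $y/p<y_0$, and from $\sqrt p\ge2$ otherwise.

We claim that for any real order times $\tau_m$, $m\in A(y)$, some real $t$ satisfies $\fr{(t-\tau_m)/m}\le\beta(y)$ for all $m\in A(y)$. For $y<y_0$ take $t=\tau_1$. For $y\ge y_0$, apply the claim inductively to $A(y/p)$ with the order times $\tau_{pj}/p$, and let $u_p$ be the resulting time. Lemma~\ref{lem:align}, with $M=L(y)$ and $r=0$, and inequality \eqref{eq:beta} then give the claim for $y$. The lemma is the case $y=c$.
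\end{proof}

\begin{theorem}\label{thm:main}
For $c\ge2$, $\Gamma(c)=\Theta(\Lambda(c))$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For large $c$, take one unit-size item of each cycle length in $A(c)$. Then
\begin{equation}\label{eq:immune}
V^*\ge(1-\eps)|A(c)|,\qquad\Vbar=\big(\tfrac12+o(1)\big)|A(c)|.
\end{equation}
With $\eps=\frac14$ the gap is $\Omega(\Lambda(c))$. For bounded $c$, a single item of cycle length $2$ has gap $\frac14$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\kappa(c,N)$ be the supremum of $V^*/\Vbar$ over the instances with all $k_i\le c$ and $\sum_is_i\ge N\smax$. As $c\to\infty$, we have $\kappa(c,N)\to1$ if $N/\Lambda(c)\to\infty$, and $\kappa(c,N)\to2$ if $N/\Lambda(c)\to0$.
\end{corollary}

\begin{proof}
Always $\Vbar\le V^*\le\sum_is_i\le2\Vbar$. Theorem~\ref{thm:upper} gives $\kappa(c,N)\le1+O(\Lambda(c)/N)$. If $N/\Lambda(c)\to0$, then for each fixed $\eps$ we eventually have $|A(c)|\ge N$, and \eqref{eq:immune} gives $\kappa(c,N)\ge2(1-\eps)-o(1)$.
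\end{proof}

\subsection{One item of each cycle length}

Adding items can reduce the gap, because they may fill the valleys left by the others. So the next theorem does not follow from Lemma~\ref{lem:immune}.

\begin{theorem}\label{thm:all}
The instance with one unit-size item of each cycle length $1,\ldots,c$ has gap $\Theta(\Lambda(c))$ as $c\to\infty$. Its optimal peak is $c/2+\Theta(\Lambda(c))$.
\end{theorem}

\begin{proof}
Here $\Vbar=c/2+O(\log c)$. By Theorem~\ref{thm:upper} it suffices to prove $V^*\ge c/2+\Omega(\Lambda(c))$. For real order times $\tau_m$ and real $t$, let
\[
\Phi(t)=\sum_{1\le m\le y}\Big(\frac12-\fr{\frac{t-\tau_m}m}\Big).
\]
Let $U(y)$ be the infimum of $\max_t\Phi(t)$ over all order times. The maximum exists, since $\Phi$ is periodic, right-continuous, and decreasing between orders. We have $V^*\ge c/2+U(c)$.

First we show that $U(y)\ge\frac12$. Let $k=\lcm(1,\ldots,\lfloor y\rfloor)$. A period of length $k$ contains $N=\sum_mk/m$ orders, and between orders $\Phi$ has slope $-N/k$. Let $\ell_1,\ldots,\ell_N\ge0$ be the distances between consecutive orders, which add up to $k$. Since $\Phi$ has mean zero,
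\[
k\max\Phi=\int_0^k(\max\Phi-\Phi(t))\,dt\ge\frac Nk\sum_{h=1}^N\frac{\ell_h^2}2\ge\frac k2 .
\]

Now let $y$ be large, and let $M$ be $k$ divided by the product of the primes in $P_{1/2}(y)$. This $M$ satisfies the hypothesis of Lemma~\ref{lem:align}. Every $m\le y$ with no prime factor in $P_{1/2}(y)$ divides $M$. The terms of $\Phi$ with such $m$ add up to a function of period $M$ and mean zero. So for some $r$ their sum is nonnegative on all of $r+M\Z$. For each $p\in P_{1/2}(y)$ choose $u_p$ with
\[
\sum_{1\le j\le y/p}\Big(\frac12-\fr{\frac{u_p-\tau_{pj}/p}j}\Big)\ge U(y/p).
\]
At the time $t$ given by Lemma~\ref{lem:align},
\[
\Phi(t)\ge\sum_{p\in P_{1/2}(y)}\Big(U(y/p)-\sqrt{\frac{\log y}y}\Big)\ge\Big(1-\frac1{\log y}\Big)\sum_{p\in P_{1/2}(y)}U(y/p),
\]
where the last step uses $U\ge\frac12$. The order times were arbitrary, so the right-hand side is a lower bound on $U(y)$. Lemma~\ref{lem:recursion}(ii) gives $U=\Omega(\Lambda)$.
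\end{proof}

\subsection{Solving the single-cycle problems separately}

A natural alternative to bundling is to solve the single-cycle RSP for each cycle length, and then to shift the resulting schedules against one another. This loses more than a constant factor in the worst-case error.

\begin{theorem}\label{thm:separate}
For all large $c$ there is an instance with unit sizes and all $k_i\le c$ with the following property. Every valid assignment $\x$ that is optimal on each single-cycle subinstance has
\[
V(\x)\ge\Vbar+\Omega\Big(\frac{c\log\log c}{\log c}\Big).
\]
\end{theorem}

\begin{proof}
For each $p\in P_{1/2}(c)$ and each $1\le j\le c/p$, take a class of $j8^j$ unit-size items with cycle length $pj$. These cycle lengths are distinct.

Let $H(t)$ be the inventory level of one class under some schedule, and let $t_{pj}$ be a time at which it peaks. The class uses up $8^j/p$ in each time unit and receives integer amounts. So for integer $t$, the nonnegative number $H(t_{pj})-H(t)$ is congruent to $8^j(t-t_{pj})/p$ modulo $1$. Hence
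\begin{equation}\label{eq:class}
H(t_{pj})-H(t)\ge\fr{8^j(t-t_{pj})/p}.
\end{equation}
The right-hand side has mean $(p-1)/(2p)$, and the mean $\overline H$ of $H$ does not depend on the schedule. Equality holds for all $t$ if we order $\lfloor8^jt/p\rfloor-\lfloor8^j(t-1)/p\rfloor$ of the items at time $t$, for $t=1,\ldots,pj$. Therefore every optimal schedule of the class has equality in \eqref{eq:class} for all $t$, and
\[
H(t)-\overline H=\frac{p-1}{2p}-\fr{8^j(t-t_{pj})/p}.
\]

Fix $p$. The set $E_j$ of real $v$ with $\fr{8^j(v-t_{pj}/p)}\le\frac14$ consists of closed intervals of length $8^{-j}/4$ that repeat with period $8^{-j}$. Each interval of $E_j$ spans two periods of $E_{j+1}$, so it contains an interval of $E_{j+1}$. Thus the intersection of the $E_j$, $j\le c/p$, contains a closed interval of length at least $8^{-\sqrt{\log c}}/4\ge1/p$. This interval contains $t/p$ for some integer $t$.

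Whether $t/p$ lies in the intersection depends only on $t$ modulo $p$. By the Chinese remainder theorem, one $t$ serves all the primes. At that time every class is at least $\frac{p-1}{2p}-\frac14\ge\frac15$ above its mean. By Mertens' estimate $\sum_{p\le y}1/p=\log_2y+\mathrm{const}+O(1/\log y)$, the number of classes is
\[
\sum_{p\in P_{1/2}(c)}\Big\lfloor\frac cp\Big\rfloor\ge\frac c2\sum_{p\in P_{1/2}(c)}\frac1p=\Omega\Big(\frac{c\log\log c}{\log c}\Big).\qedhere
\]
\end{proof}

\section{The gap in terms of the joint cycle length}\label{sec:joint}

The upper bound on $\gamma(k)$ is a direct consequence of Lemma~\ref{lem:max}. For the lower bound we must rule out schedules whose large deviations from the average are all downward. We do so with a nonnegative weight built from a cosine sum, a standard device in harmonic analysis.

\begin{lemma}\label{lem:APfree}
Let $A$ be a set of $N\ge1$ divisors of $k$, all at least $3$, with $\max A<\frac32\min A$. Suppose that no three distinct numbers $k/m$, $m\in A$, form an arithmetic progression. Then the instance with one unit-size item of each cycle length in $A$ has gap at least $\frac1\pi\sqrt{N/2}-\frac14$.
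\end{lemma}

\begin{proof}
Fix a valid assignment. Let $f_m(t)=\psi_m(t-\tau_m)$ and $f=\sum_{m\in A}f_m$, and write $\av{\cdot}$ for the mean over $t=1,\ldots,k$. The Fourier expansion of $f_m$ contains only frequencies that are multiples of $1/m$ and are not integers. By \eqref{eq:psi}, its coefficient at frequency $1/m$ has absolute value $1/(2m\sin(\pi/m))\ge1/(2\pi)$. So there is a phase $\theta_m$ such that $\phi_m(t)=\cos(2\pi t/m+\theta_m)$ satisfies $\av{f_m\phi_m}\ge1/(2\pi)$. Let $\phi=\sum_{m\in A}\phi_m$. Since all $m\ge3$,
\[
\av\phi=0,\qquad\av{\phi_m^2}=\tfrac12,\qquad\av{\phi^2}=N/2 .
\]

For $m,m',m''\in A$, the ratios $m/m'$ and $m/m''$ lie in $(\frac23,\frac32)$. The mean $\av{f_m\phi_{m'}}$ vanishes unless $m/m'$ is an integer, that is, unless $m=m'$. Hence $\av{f\phi}\ge N/(2\pi)$.

The product $\phi_{m'}\phi_{m''}$ has the frequencies $\pm1/m'\pm1/m''$. The difference $m/m'-m/m''$ lies in $(-1,1)$, so it is an integer only when the frequency is $0$, and this frequency does not occur in $f_m$. The sum $m/m'+m/m''$ lies in $(\frac43,3)$, so it is an integer only when $k/m'+k/m''=2k/m$. By assumption this forces $m=m'=m''$. Hence
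\[
\av{f\phi^2}=\sum_{m\in A}\av{f_m\phi_m^2}\ge-N/4 .
\]

With $\lambda=\sqrt{N/2}$ we have $\av{(\lambda+\phi)^2}=N$. Since $\av f=0$,
\[
N\max_tf(t)\ge\av{f\,(\lambda+\phi)^2}=2\lambda\av{f\phi}+\av{f\phi^2}\ge N\Big(\frac\lambda\pi-\frac14\Big).\qedhere
\]
\end{proof}

We use one result from additive combinatorics. It follows from Behrend's construction \cite{Behrend} and a theorem of Koml\'os, Sulyok and Szemer\'edi \cite{KSS}.

\begin{lemma}[\cite{Behrend,KSS}]\label{lem:KSS}
There is an absolute constant $K_0$ such that every set of $N\ge1$ integers has a subset of size at least $N\exp(-K_0\sqrt{\log N})$ in which no three distinct elements form an arithmetic progression.
\end{lemma}

\begin{theorem}\label{thm:joint}
There is an absolute constant $K$ such that, for every $k\ge2$,
\[
\sqrt{\frac{d(k)}{\log k}}\ e^{-K\sqrt{\log d(k)}}\ \le\ \gamma(k)\ \le\ \sqrt{\tfrac12\,d(k)\log k}.
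\]
Consequently $\max_{k\le y}\gamma(k)=2^{(1/2+o(1))\log y/\log\log y}$ as $y\to\infty$.
\end{theorem}

\begin{proof}
If all $k_i$ divide $k$, so do all cycle lengths created by the bundling algorithm. Apply Lemma~\ref{lem:max} with $a=1$, with $\mathcal M$ the divisors of $k$ other than $1$, and with $T=\{1,\ldots,k\}$. Together with Lemma~\ref{lem:decomp} this gives the upper bound.

A single item of cycle length $k$ shows that $\gamma(k)\ge\frac14$. This proves the lower bound when $d(k)=2$, for $K$ large enough. Let $d(k)\ge3$. The range $[3,k]$ is covered by $O(\log k)$ intervals of the form $[u,\frac32u)$ with $u\ge3$, and one of them contains $\Omega(d(k)/\log k)$ divisors of $k$. Apply Lemma~\ref{lem:KSS} to the numbers $k/m$ for these divisors $m$. We obtain a set $A$ as in Lemma~\ref{lem:APfree}, of size
\[
N=\Omega\Big(\frac{d(k)}{\log k}\,e^{-K_0\sqrt{\log d(k)}}\Big).
\]
Then $2\gamma(k)\ge\gamma(k)+\frac14\ge\frac1\pi\sqrt{N/2}$. The constant factors are absorbed by increasing $K$.

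The last statement follows from the maximal order of the divisor function, $\max_{k\le y}d(k)=2^{(1+o(1))\log y/\log\log y}$ \cite[Theorem 317]{HW}.
\end{proof}

\section{Concluding Remarks}

For individual cycle lengths at most $c$, the worst-case additive gap of Hochbaum and Rao's formulation is $\Theta(\Lambda(c))\,\smax$, and a simple randomized algorithm achieves an error of this order. Our lower bounds compare $V^*$ with $\Vbar$. They do not exclude a polynomial time algorithm that comes closer to $V^*$ by using a stronger relaxation.

We do not know a deterministic polynomial time algorithm with the guarantee of Theorem~\ref{thm:upper}. The direct derandomization of Lemma~\ref{lem:smooth} would have to keep track of superpolynomially many times. It is also open whether every fractional assignment, and not only the uniform one, can be rounded so that all inventory levels change by $O(\Lambda(c))\,\smax$. Finally, the two bounds of Theorem~\ref{thm:joint} differ by a factor of $d(k)^{o(1)}\log k$, and the exact order of $\gamma(k)$ for an individual $k$ remains to be found.

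\end{document}
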